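\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large A Short Proof of Asymptotic Refinements of the Misspecification-Robust Bootstrap for GMM Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I give a short, self-contained proof of the theorem of Lee (2014) that symmetric bootstrap $t$ tests and confidence intervals for GMM have error $O(n^{-2})$, without recentering and under possible misspecification. The idea is to treat $n^{-1/2}$ as a real variable. Up to a negligible error, a symmetric coverage probability is a smooth and even function of it. Using this fact twice proves the theorem, and no Edgeworth coefficient is calculated. Two omissions in the printed statement are corrected, and an example shows that the theorem is false as printed.
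\end{abstract}

\section{Introduction}

This paper simplifies the higher-order theory of the misspecification-robust (MR) bootstrap for generalized method of moments (GMM) estimators. Lee (2014) studentizes the one-step and two-step estimators with the variance of Hall and Inoue (2003), and resamples without recentering. His Theorem 1 states that the resulting symmetric $t$ test and confidence interval (CI) have error $O(n^{-2})$, even if no parameter value satisfies the moment condition.

The existing proof is spread over several papers. Lee (2014) adapts eight lemmas from Hall and Horowitz (1996) and Andrews (2002), which end in Edgeworth expansions of the sample and bootstrap $t$ statistics. These leave a possible error of order $n^{-3/2}$, because the critical value is random. To remove it, he appeals to the proof of Theorem 2(c) of Andrews (2002), which in turn appeals to Hall (1988, 1992).

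I replace this whole chain with three lemmas. The first is deterministic and handles the sample and the bootstrap sample at once. The other two show that a symmetric probability has no terms of order $n^{-1/2}$ or $n^{-3/2}$. The only tools are Taylor's theorem, the implicit function theorem, Fourier inversion, and two inequalities for iid averages. No theorem on Edgeworth expansions or on the bootstrap is used.

Several ingredients have precedents. Bhattacharya and Ghosh (1978) reduce estimators to smooth functions of means and analyze those by a change of variables. Imbens (1997) stacks the first-order conditions of GMM. Smoothing by a band-limited kernel goes back to Esseen (1945), and Lemma \ref{L2} is a closed-form variant of the expansions in Bhattacharya and Rao (1976). The closest arguments to mine are those of Hall (1988) and Barndorff-Nielsen and Hall (1988), who derive the $O(n^{-2})$ rate from the parity of Edgeworth polynomials. Beran (1988) relates the bootstrap to Bartlett adjustment, and Das (2026) obtains the same rate for prepivoted maxima of self-normalized sums. My contribution is to obtain the parity from one reflection, uniformly in a parameter of the statistic, so that the random critical value can be absorbed into the statistic.

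The theorem is proved for both estimators, with the original rate and no additional moment or smoothness conditions. It differs from the printed statement in two places, and the original proof needs both corrections. First, the printed two-step variance formula drops a term that is required for consistency (Section \ref{Est}). Second, the printed Cram\'er condition leaves out some of the averages that enter the $t$ statistic, and it is not imposed jointly at the two pseudo-true values (Section \ref{Main}).

Section \ref{Outline} sketches the argument. Section \ref{Est} sets up the statistics and the bootstrap. Section \ref{Main} gives the assumptions and the theorem, Section \ref{Ex} the counterexample, and Section \ref{Conc} concluding remarks. All proofs are in the Appendix.

\section{Outline of the Proof}\label{Outline}

Let $\Gamma(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal cdf, and let $\Gamma(z_0)=1-\alpha$. Put $\e=n^{-1/2}$. Up to $O(n^{-2})$, the $t$ statistic is $T=A(\e Z)/\e$, where $A$ is smooth and $Z$ is a normalized sample mean. After slight smoothing, $Z$ has an approximate density $p(\e,x)$. This function is smooth in $\e\in[-1,1]$ and satisfies $p(-\e,-x)=p(\e,x)$. The condition $|A(\e x)|\le|\e|z$ is unchanged by the same reflection. Its probability is therefore even in $\e$, and Taylor's theorem gives
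\begin{equation}\label{out}
\pr(|T|\le z)=\Gamma(z)+n^{-1}q(z,\nu_0)+O(n^{-2}),
\end{equation}
where $\nu_0$ is a vector of moments.

In the bootstrap world, \eqref{out} holds with the sample moments $\hat\nu$. Hence the critical value is $z_0e^{b(\hat\nu)/n}+O(n^{-2})$ for a smooth function $b$, and the test in effect compares $|T|e^{-b(\hat\nu)/n}$ with $z_0$. But $Te^{-\lambda b(\hat\nu)}$ is again a smooth function of means, so it has an expansion of the same kind, uniformly in $\lambda$. At $\lambda=1/n$ the terms of order $n^{-1}$ cancel, and the next term is $O(n^{-2})$.

\section{Estimators, Test Statistics, and the Bootstrap}\label{Est}

Let $P$ be the distribution of $X_i$ and $P_n$ the empirical distribution of $X_1,\dots,X_n$. Let $P_n^*$ be the empirical distribution of $n$ iid draws from $P_n$, and let $\pr^*$ denote probability given the sample. For $Q\in\{P,P_n,P_n^*\}$, write $Qh=\int h\,dQ$.

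The moment function is $g(x,\theta)$, $\theta\in\Theta$, and $G=\partial g/\partial\theta'$. Put $g_Q(\theta)=Qg(\cdot,\theta)$, $G_Q(\theta)=QG(\cdot,\theta)$, and $\Xi_Q(\theta)=\Var_Qg(\cdot,\theta)$. Let $\theta_{(1)}(Q)$ minimize $g_Q'g_Q$ over $\Theta$, and let $\theta_{(2)}(Q)$ minimize $g_Q'W_Qg_Q$, where $W_Q=\Xi_Q(\theta_{(1)}(Q))^{-1}$. The three choices of $Q$ give the pseudo-true values $\theta_{0(j)}$, the estimators $\hat\theta_{(j)}$, and the bootstrap estimators $\hat\theta^*_{(j)}$, for $j=1,2$.

Let $H_{(1)}$ and $H_{(2)}$ be the Jacobians in $\theta$ of $G_Q'g_Q$ and $G_Q'W_Qg_Q$, with $W_Q$ held fixed. The influence functions of the estimators are
\begin{align}
\psi_{(1)}(x)&=-H_{(1)}^{-1}\{G_Q'g(x)+G(x)'g_Q\},\label{psi1}\\
\psi_{(2)}(x)&=-H_{(2)}^{-1}\{G_Q'W_Qg(x)+G(x)'W_Qg_Q-G_Q'W_QD(x)W_Qg_Q\},\label{psi2}
\end{align}
evaluated at $\theta_{(1)}(Q)$ and $\theta_{(2)}(Q)$, respectively. The matrix $D(x)$ is evaluated at $\theta_{(1)}(Q)$ and equals
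\begin{equation}\label{D}
D(x)=(g(x)-g_Q)(g(x)-g_Q)'-\Xi_Q+\sum_l\frac{\partial\Xi_Q}{\partial\theta_l}\,\psi_{(1),l}(x).
\end{equation}
Fix a coordinate $k$ and let $\Sigma_{(j)}(Q)=Q\psi_{(j),k}^2$. Then $\Sigma_{(j)}(P)$ is the Hall--Inoue asymptotic variance and $\Sigma_{(j)}(P_n)$ is its sample analog.

Lee (2014) defines his variance estimator as this consistent sample analog, but his display of $W_i$ omits the last term of \eqref{D}. Under misspecification the term is in general of first order, and without it the two-step $t$ statistic need not be asymptotically standard normal. Hwang, Kang, and Lee (2022) include the corresponding term and identify the resulting formula with that of Lee (2014). I include it as well.

The sample and bootstrap $t$ statistics are
\[
T_{MR(j)}=\frac{\hat\theta_{(j),k}-\theta_{0(j),k}}{\sqrt{\Sigma_{(j)}(P_n)/n}},\qquad
T^*_{MR(j)}=\frac{\hat\theta^*_{(j),k}-\hat\theta_{(j),k}}{\sqrt{\Sigma_{(j)}(P_n^*)/n}}.
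\]
They may be given arbitrary values where they are undefined. The critical value $z^*_{(j)}$ is any minimizer of $|\pr^*(|T^*_{MR(j)}|\le z)-(1-\alpha)|$. The symmetric percentile-$t$ interval is $CI^*_{MR(j)}=[\hat\theta_{(j),k}\pm z^*_{(j)}\sqrt{\Sigma_{(j)}(P_n)/n}]$.

\section{Main Result}\label{Main}

\subsection{Assumptions}

Let $m(x,\beta)$ list the functions that are averaged in the first-order conditions. For $j=1$, $\beta=\theta_{(1)}$, and $m$ consists of $g$ and $G$ at $\theta_{(1)}$. For $j=2$, $\beta=(\theta_{(1)},\theta_{(2)})$, and $m$ also contains $gg'$ at $\theta_{(1)}$, and $g$ and $G$ at $\theta_{(2)}$. Let $\beta_0$ be the pseudo-true value. Let $f(x)$ list the derivatives of $m$ and $mm'$ of orders $0,\dots,5$ at $\beta_0$. Redundant components are removed from $f$ until none is almost surely an affine function of the others.

\begin{assumption}\label{A1}
The observations are iid with distribution $P$.
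\end{assumption}

\begin{assumption}\label{A2}
$\Theta$ is compact, and the minimizers $\theta_{0(1)}$ and $\theta_{0(2)}$ are unique and interior. The function $g(x,\cdot)$ is Lipschitz on $\Theta$ with constant $C_g(x)$. All moments of $C_g(X_1)$ and of $g(X_1,\theta)$, $\theta\in\Theta$, are finite.
\end{assumption}

\begin{assumption}\label{A3}
For $j=1,2$: (a) At $Q=P$, the matrices $\Xi_P(\theta_{0(1)})$ and $H_{(j)}$ are nonsingular, and $\Sigma_{(j)}(P)>0$. (b) On a neighborhood of $\theta_{0(j)}$, $g(x,\cdot)$ is six times differentiable and $\|\partial^6g(x,\theta)-\partial^6g(x,\theta_{0(j)})\|\le C_6(x)\|\theta-\theta_{0(j)}\|$. All moments of $C_6(X_1)$ and of $\partial^rg(X_1,\theta_{0(j)})$, $r\le6$, are finite.
\end{assumption}

\begin{assumption}\label{A4}
$\limsup_{\|u\|\to\infty}|Pe^{iu'f}|<1$.
\end{assumption}

Assumptions \ref{A1}--\ref{A3} are implied by their counterparts in Lee (2014). They allow both correct specification and misspecification.

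Assumption \ref{A4} is the Cram\'er condition for the averages that enter the $t$ statistic. The printed version lists only $g$, $gg'$, and their derivatives, and it treats $\theta_{0(1)}$ and $\theta_{0(2)}$ separately. That list is the one Andrews (2002) uses for the conventional variance estimator. The robust estimator also averages the other products in $mm'$. Lemma 6 of Lee (2014), which writes the statistic as a function of the listed averages, needs these products, and his Lemma 8 needs the Cram\'er condition for all the averages jointly.

Both versions hold in the usual continuous models. By Lemma 2.2 of Bhattacharya and Ghosh (1978), $f(X_1)$ satisfies the Cram\'er condition if $X_1$ has a density that is positive on a ball on which $1$ and the components of $f$ are continuously differentiable and linearly independent.

\subsection{Asymptotic Refinements}

\begin{theorem}\label{T1}
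Let $j\in\{1,2\}$ and $\alpha\in(0,1)$. Under Assumptions \ref{A1}--\ref{A4},
\[
\pr(|T_{MR(j)}|>z^*_{(j)})=\alpha+O(n^{-2}).
\]
Equivalently, $\pr(\theta_{0(j),k}\in CI^*_{MR(j)})=1-\alpha+O(n^{-2})$.
\end{theorem}

The critical value depends on higher sample moments of $f$, but no Cram\'er condition is imposed on the powers of $f$. These moments enter with a factor $n^{-1}$, which is small enough for the proof to smooth them artificially.

\section{Example: Why the Cram\'er Condition Must Be Joint}\label{Ex}

Let $X=(B,N_1,\dots,N_5)$ have independent components, where $B=\pm1$ with equal probabilities and each $N_l$ is uniform on $[-\sqrt3,\sqrt3]$. Let $\Theta=[-1,2]$, and let $w$ be a smooth function equal to $0$ near $0$ and to $1$ near $\pi/2$. For $0<\eta<1/2$, put
\begin{equation}\label{model}
\begin{split}
g(X,\theta)=\begin{pmatrix}2\cos\theta\\ \sin\theta\end{pmatrix}
&+w(\theta)\begin{pmatrix}N_1\\ \eta N_2+\eta(\theta-\pi/2)N_3\end{pmatrix}\\
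&+(1-w(\theta))\begin{pmatrix}N_4+\theta N_5\\ 2\eta N_1N_2-2\eta^2N_5-B\end{pmatrix}.
\end{split}
\end{equation}
The moment function has a density at each pseudo-true value. However, the continuous variables cancel in the two-step influence function, which is a multiple of $B$. The bootstrap then makes a rounding error of the kind found by Singh (1981) for lattice data.

\begin{proposition}\label{P1}
Model \eqref{model} satisfies Assumptions 1--4 as printed in Lee (2014).\footnote{As above, redundant components are removed before the Cram\'er condition is imposed. Without this convention no linear model would satisfy it.} Fix $\alpha\in(0,1)$ and take $z^*_{(2)}$ to be the smallest nonnegative minimizer. If $\eta$ is small enough, then
\[
\limsup_{n\to\infty}\,n^{1/2}\{\pr(|T_{MR(2)}|>z^*_{(2)})-\alpha\}>0,
\]
whether or not the last term of \eqref{D} is included.
\end{proposition}

The proposition is not used in the proof of Theorem \ref{T1}.

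\section{Conclusion}\label{Conc}

The $O(n^{-2})$ accuracy of the MR bootstrap has two sources. The robust variance estimator is the delta-method variance under the empirical distribution, which makes recentering unnecessary. Symmetric probabilities are even in $n^{-1/2}$, which removes the odd orders even when the critical value is estimated.

One question is left open. Proposition \ref{P1} concerns the two-step estimator. For the one-step estimator, the printed Cram\'er condition implies Assumption \ref{A4} when the omitted products are redundant, for instance when $G$ is nonrandom. Whether it suffices in general is settled neither here nor by the original argument.

\appendix
\section{Appendix: Lemmas and Proofs}

Throughout, $n$ is large, $\delta=n^{-5/12}$, and smooth means infinitely differentiable. The constants $c,C>0$ and those implicit in $O(\cdot)$ are nonrandom and do not depend on $n$ or $Q$.

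Call $Q\in\{P,P_n,P_n^*\}$ \emph{regular} if $\|Qh-Ph\|\le\delta$, where $h$ is the fixed vector of functions provided by Lemma \ref{L1}. For a vector $Y=Y(x)$, let $\nu(Q)$ list its moments of orders $1,\dots,8$ under $Q$. Call $Q$ \emph{$\gamma$-close} if
\[
\|\nu(Q)-\nu(P)\|\le\gamma\qquad\text{and}\qquad\sup_{\|u\|\le n^2}|Qe^{iu'Y}-Pe^{iu'Y}|\le\gamma .
\]
Two inequalities are used for the average $\bar V$ of $n$ iid variables. The Marcinkiewicz--Zygmund inequality gives $E|\bar V-EV|^r\le C_rn^{-r/2}E|V|^r$ for $r\ge2$. Hoeffding's inequality gives $\pr(|\bar V-EV|>s)\le2e^{-ns^2/2}$ when $|V|\le1$.

\subsection{Proof of Theorem \ref{T1}}

Write $T$, $T^*$, and $z^*$ without subscripts, and put $\mu=Pf$. With $a$ and $\sigma$ from Lemma \ref{L1}, let
\[
A(y,\lambda)=\frac{a(\lambda+y)-a(\lambda)}{\sigma(\lambda+y)},\qquad T_0=\sqrt n\,A(P_nf-\mu,\mu).
\]
Since $\sqrt n\,\delta^6=n^{-2}$, Lemma \ref{L1} shows that for regular $P_n$ and $P_n^*$,
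\begin{equation}\label{approx}
T=T_0+O(n^{-2}),\qquad T^*=\sqrt n\,A(P_n^*f-P_nf,P_nf)+O(n^{-2}).
\end{equation}
Apply Lemma \ref{L3} to $A$, with $Y=Y_1=f$, $\lambda_0=\mu$, and $\lambda=Qf$. Because $\lambda$ is part of $\nu(Q)$, I write the resulting coefficient as $q(z,\nu)$. By Lemma \ref{L1}, $\tau=1+O(n^{-2})$ for regular $Q$, and so $\tau=1$ for $Q=P$. Put $\nu_0=\nu(P)$ and $\hat\nu=\nu(P_n)$.

\medskip\noindent\emph{Step 1: The exceptional event.}
Use the moment inequality with $r=48$ for $P_nh-Ph$ and, conditionally on the sample, for $P_n^*h-P_nh$. It shows that $P_n$ and $P_n^*$ are both regular with unconditional probability $1-O(n^{-4})$. By Markov's inequality, $\pr^*(P_n^*\text{ is not regular})\le n^{-2}$ with probability $1-O(n^{-2})$.

For regular $P_n$, the function $u\mapsto(P_n-P)e^{iu'f}$ has a bounded Lipschitz constant. Hoeffding's inequality, applied on a grid of polynomially many points, then shows that $P_n$ is $\gamma$-close with probability $1-O(n^{-4})$. In Step 2, I consider only samples with all these properties.

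\medskip\noindent\emph{Step 2: The critical value.}
By \eqref{approx} and Lemma \ref{L3} with $Q=P_n$, uniformly for $z$ near $z_0$,
\[
\pr^*(|T^*|\le z)=\Gamma(z)+n^{-1}q(z,\hat\nu)+O(n^{-2}).
\]
Let $b$ be a smooth, compactly supported function such that, near $\nu_0$,
\begin{equation}\label{b}
z_0\Gamma'(z_0)b(\nu)+q(z_0,\nu)=0.
\end{equation}
Put $\hat z=z_0e^{b(\hat\nu)/n}$. Then, uniformly for $|s|\le1/n$,
\[
\pr^*(|T^*|\le\hat z+s)=1-\alpha+\Gamma'(z_0)s+O(n^{-2}).
\]
The left side is monotone in $s$, so every minimizer satisfies $z^*=\hat z+O(n^{-2})$. Hence, outside an event of probability $O(n^{-2})$, the event $\{|T|\le z^*\}$ lies between the two events
\begin{equation}\label{sandwich}
\{|T_0|e^{-b(\hat\nu)/n}\le z_0\pm Cn^{-2}\}.
\end{equation}

\medskip\noindent\emph{Step 3: The coverage probability.}
Now let $Y=(f,Y_2)$, where $Y_2$ is a maximal set of monomials in $f$ of degree at most $8$ for which $\Var_PY$ is nonsingular. Then $\hat\nu=\nu_0+\Pi(P_nY-PY)$ almost surely, for a fixed matrix $\Pi$. Apply Lemma \ref{L3} with $Q=P$ and $\lambda_0=0$ to
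\[
\tilde A(y,\lambda)=A(y_1,\mu)\,e^{-\lambda b(\nu_0+\Pi y)},\qquad\lambda\in\R.
\]
Condition \eqref{weak} holds for $0\le\lambda\le1/n$, and $\tau=e^{-\lambda b(\nu_0)}$. For these $\lambda$, uniformly in $z\ge0$,
\[
\pr(|T_0|e^{-\lambda b(\hat\nu)}\le z)=\Gamma(ze^{\lambda b(\nu_0)})+n^{-1}\tilde q(z,\lambda)+O(n^{-2}),
\]
where $\tilde q$ is Lipschitz. At $\lambda=0$ this is an expansion of $\pr(|T_0|\le z)$. The first application of Lemma \ref{L3}, with $Q=P$, expands the same probability, so $\tilde q(z,0)=q(z,\nu_0)$. Taking $\lambda=1/n$, both events in \eqref{sandwich} have probability
\[
\Gamma(z_0)+n^{-1}\{z_0\Gamma'(z_0)b(\nu_0)+q(z_0,\nu_0)\}+O(n^{-2}).
\]
By \eqref{b}, this is $1-\alpha+O(n^{-2})$. \qed

\subsection{Lemmas}

Lemma \ref{L1} expands around $\beta_0$ for every $Q$, so it needs no separate bootstrap version. A dot denotes a Jacobian.

\begin{lemma}\label{L1}
Let Assumptions \ref{A2}--\ref{A3} hold. There are a vector $h$ with all moments finite, containing the monomials in $f$ of degree at most $8$, and smooth functions $a$ and $\sigma>0$, constant outside a compact set, such that for all regular $Q$,
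\begin{gather*}
\theta_{(j),k}(Q)=a(Qf)+O(\delta^6),\\
\Sigma_{(j)}(Q)=\sigma^2(Qf)+O(\delta^5)=\Var_Q\{\dot a(Qf)f\}+O(\delta^5).
\end{gather*}
\end{lemma}

\begin{proof}
The first-order conditions have the form $\Lambda(Qm(\cdot,\beta))=0$, where $\Lambda$ is rational and smooth near $Pm(\cdot,\beta_0)$. At $(P,\beta_0)$, their Jacobian $\mathcal H$ in $\beta$ is $H_{(1)}$ if $j=1$. If $j=2$, it is block triangular with diagonal blocks $H_{(1)}$ and $H_{(2)}$. Thus $\mathcal H$ is nonsingular. The functions \eqref{psi1}--\eqref{psi2} are the blocks of
\begin{equation}\label{IF}
-(\dot\Lambda\,Q\dot m)^{-1}\dot\Lambda\,(m(x)-Qm),\qquad\dot\Lambda=\dot\Lambda(Qm),
\end{equation}
at the minimizer $\beta(Q)$. Hence $\Sigma_{(j)}(Q)=\mathcal K(Qm,Q\dot m,Qmm')$ at $\beta(Q)$, where $\mathcal K$ is smooth near the population values.

By Assumption \ref{A3}(b), there is a function $M(x)\ge C_g(x)$ with all moments finite such that, near $\beta_0$, each derivative of $m$ or $mm'$ of order at most $5$ is bounded by $M$ and is within $M\|\beta-\beta_0\|$ of its value at $\beta_0$. Put $M$ and the monomials in $h$. For regular $Q$, the Jacobian of $\beta\mapsto\Lambda(Qm(\cdot,\beta))$ is then $\mathcal H+O(\delta+\|\beta-\beta_0\|)$. So on a fixed small ball $\mathcal B$ around $\beta_0$,
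\begin{equation}\label{inj}
\|\Lambda(Qm(\cdot,\beta))-\Lambda(Qm(\cdot,\bar\beta))\|\ge c\|\beta-\bar\beta\|.
\end{equation}
Also put in $h$ the functions $g(\cdot,\theta)$ for $\theta$ in a finite $\rho$-net of $\Theta$. Then $\sup_\Theta\|g_Q-g_P\|\le\delta+C\rho$. By uniqueness of the population minimizers, a small fixed $\rho$ brings $\theta_{(1)}(Q)$, then $W_Q$, and then $\theta_{(2)}(Q)$ as close as desired to their population values. Therefore $\beta(Q)$ lies in $\mathcal B$ and satisfies the first-order conditions.

Let $\tilde m$ be the Taylor polynomial of $m$ of degree $5$ at $\beta_0$. It is affine in $f(x)$. By the implicit function theorem, $\Lambda(Q\tilde m(\cdot,\beta))=0$ has a solution $\tilde\beta=\beta_0+O(\delta)$ that is a smooth function of $Qf$. Taylor's theorem gives $\Lambda(Qm(\cdot,\tilde\beta))=O(\delta^6)$, so \eqref{inj} yields $\beta(Q)=\tilde\beta+O(\delta^6)$. Let $a(Qf)$ be the coordinate of $\tilde\beta$ that corresponds to $\theta_{(j),k}$.

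By implicit differentiation, $\dot a(Qf)(f(x)-Qf)$ is the same coordinate of \eqref{IF}, with $\tilde m$ and $\tilde\beta$ in place of $m$ and $\beta(Q)$. Its variance under $Q$ is thus $\mathcal K(Q\tilde m,Q\dot{\tilde m},Q\tilde m\tilde m')$ at $\tilde\beta$. Define $\sigma^2(Qf)$ by this expression, with $\tilde m\tilde m'$ replaced by the Taylor polynomial of $mm'$ of degree $5$. The arguments of $\mathcal K$ in the three variances differ by $O(\delta^5)$, which proves the second claim. Finally, $\sigma^2(Pf)=\Sigma_{(j)}(P)>0$, so $a$ and $\sigma$ extend from a neighborhood of $Pf$ as required.
\end{proof}

In Lemmas \ref{L2}--\ref{L3}, $Y=(Y_1,Y_2)\in\R^d$ has finite moments of all orders and a nonsingular covariance matrix under $P$. Only $Y_1$ is assumed to satisfy the Cram\'er condition, and $Y_2$ may be absent. Let $Z=\sqrt n(\bar Y-QY)$, where $\bar Y$ is the average over $n$ iid draws from $Q$. A function of $x$ \emph{decays rapidly} if it is $O((1+\|x\|)^{-r})$ for every $r$, uniformly in its other arguments.

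\begin{lemma}\label{L2}
There are $\gamma>0$, a random vector $\xi=(\xi_1,\xi_2)$ with $E\|\xi\|<\infty$, and a smooth real function $p(\e,x,\nu)$, defined for $|\e|\le1$, $x\in\R^d$, and $\|\nu-\nu(P)\|\le\gamma$, with the following properties.
\begin{description}
\item[(a)] $p$ and its derivatives decay rapidly, $p(-\e,-x,\nu)=p(\e,x,\nu)$, and $p(0,\cdot,\nu(Q))$ is the $N(0,\Var_QY)$ density.
\item[(b)] Let $Q$ be $\gamma$-close, $\e=n^{-1/2}$, and $\xi$ independent of $Z$. Then $\tilde Z=Z+(\e^5\xi_1,\e\xi_2)$ has a density $p_n$ with $\int|p_n(x)-p(\e,x,\nu(Q))|\,dx=O(\e^4)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\varphi_Q$ be the characteristic function of $Y-QY$. Let $\kappa(u,\nu)$, at $\nu=\nu(Q)$, be the Taylor polynomial of $\log\varphi_Q$ of degree $6$. It is a polynomial in $(u,\nu)$ that begins with $-u'(\Var_QY)u/2$. Choose $r$ and $\gamma$ so small that, for $\|u\|\le2r$ and moments within $\gamma$ of $\nu(P)$, both $\log\varphi_Q$ and $\kappa$ have real part at most $-c\|u\|^2$, and they differ by $O(\|u\|^7)$.

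The Cram\'er condition gives $\sup_{\|u_1\|\ge r/2}|Pe^{iu_1'Y_1}|<1$. Also, $|Pe^{iu'Y}|\le|Pe^{iu_1'Y_1}|+\|u_2\|P\|Y_2\|$. Hence, for a small $r_1\le\min(1,r/2)$ and a smaller $\gamma$, every $\gamma$-close $Q$ satisfies
\begin{equation}\label{gap}
|\varphi_Q(u)|\le1-\gamma\qquad\text{if } r\le\|u\|\le n^2\text{ and }\|u_2\|\le r_1.
\end{equation}
Let $\xi$ have a smooth characteristic function $\chi$ supported in $\|u\|\le r_1$; a normalized self-convolution of an even bump function will do. Let $\omega$ be a smooth even cutoff, equal to $1$ for $\|u\|\le r$ and to $0$ for $\|u\|\ge2r$. Define $p$ as the inverse Fourier transform of
\[
\hat p(\e,t,\nu)=\omega(\e t)\,\chi(\e^5t_1,\e t_2)\exp\{\e^{-2}\kappa(\e t,\nu)\}.
\]

(a) The exponent is a polynomial in $(\e,t,\nu)$. So $\hat p$ is smooth, and each of its derivatives is bounded by a polynomial in $t$ times $e^{-c\|t\|^2}$. Moreover, $\hat p$ is Gaussian at $\e=0$, is conjugated by $t\mapsto-t$, and is unchanged by $(\e,t)\mapsto(-\e,-t)$. Fourier inversion gives the claims.

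(b) The characteristic function of $\tilde Z$ is $\varphi_Q(\e t)^n\chi(\e^5t_1,\e t_2)$. For $\|\e t\|\le r$, it differs from $\hat p$ by at most $C\e^5\|t\|^7e^{-c\|t\|^2}$. For $\|\e t\|>r$, both functions vanish unless $\|\e t\|\le n^2$ and $\|\e t_2\|\le r_1$. In that region, both are $O(e^{-cn})$ by \eqref{gap} and the bound on $\kappa$. Fourier inversion gives $\sup_x|p_n-p|\le C\e^5$. Since $p_n\ge0$ and $\int p_n=\int p=1$,
\[
\int|p_n-p|=2\int(p-p_n)^+\le2\int\min(|p|,C\e^5)\le C\e^4\int|p|^{1/5}=O(\e^4).\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
Let $A(y,\lambda)$ be smooth, with $\partial_yA$ bounded, for $y\in\R^d$ and $\lambda$ near $\lambda_0$. Suppose that $A(0,\lambda)=0$ and $\partial_yA(0,\lambda_0)\ne0$, and fix $K>0$. There are $\gamma>0$ and a bounded Lipschitz function $q(z,\nu,\lambda)$, smooth in $(\nu,\lambda)$, such that
\[
\pr\big(\sqrt n\,|A(\bar Y-QY,\lambda)|\le z\big)=\Gamma(z/\tau)+n^{-1}q(z,\nu(Q),\lambda)+O(n^{-2}),
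\]
where $\tau^2=\Var_Q\{\partial_yA(0,\lambda)Y\}$. This holds uniformly over $z\ge0$, $\gamma$-close $Q$, and those $\lambda$ within $\gamma$ of $\lambda_0$ for which
\begin{equation}\label{weak}
\|\partial_{y_2}A(y,\lambda)\|\le Kn^{-1}|A(y,\lambda)|\quad\text{for all }y.
\end{equation}
Condition \eqref{weak} is vacuous if $Y_2$ is absent.
\end{lemma}

\begin{proof}
Suppress $\nu$ and $\lambda$. By the inverse function theorem, $A$ can be taken as the first coordinate near the origin. That is, there is a local diffeomorphism $\Psi$, smooth also in $\lambda$, such that $\Psi(0)=0$ and $A(\Psi(v))$ equals the first entry $v^1$ of $v$. Let $\zeta$ be a smooth cutoff with small support that equals $1$ near $0$. For $0<|\e|\le1$, define
\begin{align}
F(\e,z)&=\int\mathbf 1\{|A(\e x)|\le|\e|z\}\,\zeta(\e x)\,p(\e,x)\,dx\label{F1}\\
&=\int_{|v^1|\le z}J(\e v)\,p\big(\e,\Psi(\e v)/\e\big)\,dv.\label{F2}
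\end{align}
The second line substitutes $\e x=\Psi(\e v)$, and $J=(\zeta\circ\Psi)|\det\dot\Psi|$ is smooth with compact support.

Replacing $x$ by $-x$ in \eqref{F1} shows that $F$ is even in $\e$. Formula \eqref{F2} shows that it is smooth through $\e=0$. Indeed, on the support of $J(\e v)$, the vector $\Psi(\e v)/\e=\int_0^1\dot\Psi(s\e v)v\,ds$ is smooth, has norm at least $c\|v\|$, and has derivatives of polynomial growth in $v$. So the integrand and all its derivatives in $(\e,\nu,\lambda)$ decay rapidly in $v$. At $\e=0$, the integrand is a centered normal density under which $v^1$ has variance $\tau^2$. Taylor's theorem now gives
\[
F(\e,z)=\Gamma(z/\tau)+\e^2q+O(\e^4),\qquad q=\tfrac12\partial_\e^2F(0,z),
\]
uniformly, and $q$ has the stated regularity. Also, $(1+z)\partial_zF$ is bounded.

Set $\e=n^{-1/2}$, $U=|A(\e Z)|/\e$, and $\tilde U=|A(\e\tilde Z)|/\e$. By Lemma \ref{L2}(b) and the rapid decay of $p$, we have $\pr(\tilde U\le z)=F(\e,z)+O(\e^4)$. It remains to replace $\tilde U$ by $U$.

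Put $L=\log(1+U)$ and $\tilde L=\log(1+\tilde U)$. The map $x\mapsto\log(1+|A(\e x)|/\e)$ has Lipschitz constant $C$ in $x_1$ and, by \eqref{weak}, $K\e^3$ in $x_2$. Thus $|L-\tilde L|\le C\e^4\|\xi\|$. Since $(1+z)\partial_zF$ is bounded, $\pr(|\tilde L-s|\le t)\le Ct$ for all $s$ and all $t\ge\e^4$. The same bound holds for $L$: restricting to the event that $\|\xi\|$ is at most its median, which is independent of $L$, gives
\[
\tfrac12\pr(|L-s|\le t)\le\pr(|\tilde L-s|\le t+C\e^4)\le Ct.
\]
Conditioning on $\xi$, we conclude that
\[
|\pr(L\le s)-\pr(\tilde L\le s)|\le\pr(|L-s|\le C\e^4\|\xi\|)\le C\e^4E(1+\|\xi\|).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

\emph{The printed assumptions.}
Since $g_P=(2\cos\theta,\sin\theta)'$, we have $\theta_{0(1)}=\pi/2$, $W_P=\diag(1,\eta^{-2})$, and $\theta_{0(2)}=0$. Also $H_{(1)}=3$, $H_{(2)}=\eta^{-2}-4$, $G_P\ne0$, and $\partial\Xi_P/\partial\theta=0$ at $\pi/2$. The matrices $\Omega_1$ and $\Omega_2$ of Lee (2014) are the covariance matrices of $(N_1,\eta N_2,\eta N_3)$ and of
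\[
(N_4,\ 2\eta N_1N_2-2\eta^2N_5-B,\ 2N_5,\ -2N_1^2,\ -2N_1N_2/\eta).
\]
Both are positive definite. The moment and smoothness conditions hold because $X$ is bounded and $g$ is smooth. At $\theta_{0(j)}$, the printed list consists of polynomials in the first three entries of the $j$th vector. These entries have a joint density that is positive on a ball. So the printed Cram\'er condition holds by the lemma of Bhattacharya and Ghosh quoted in Section \ref{Main}. Finally, \eqref{psi2} gives $\psi_{(2)}=B/(1-4\eta^2)$ at $Q=P$.

\medskip\noindent\emph{Comparison with binomial sums.}
Let $Y$ list the nonredundant monomials in $X$ of degree at most $4$, and add $Y$ to $h$. We have $\eta^2W_Q=\diag(\eta,1)\,V^{-1}\diag(\eta,1)$, where $V$ is the covariance matrix under $Q$ of $(N_1,N_2+(\theta_{(1)}(Q)-\pi/2)N_3)$. Rescaling the weight matrix changes neither $\theta_{(2)}(Q)$ nor $\Sigma_{(2)}(Q)$. By the implicit function theorem and the localization in Lemma \ref{L1}, for regular $Q$ both are therefore given by functions of $(QY,\eta)$ that are smooth near $(PY,0)$. At $\eta=0$ these functions equal $\arcsin(QB)$ and $1$, with or without the last term of \eqref{D}.

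Expand $T/\sqrt n$ and $T^*/\sqrt n$ in $(P_nY,P_n^*Y)$ around $(PY,PY)$. The linear terms are $P_nB$ and $P_n^*B-P_nB$. The quadratic coefficients vanish at $\eta=0$, so they are $O(\eta)$. The remainders are $O(\delta^3)=o(1/n)$. Thus, for regular $P_n$ and $P_n^*$,
\[
|\sqrt n\,T-S|\le R,\qquad|\sqrt n\,T^*-S^*|\le R+R^*,
\]
where $S=nP_nB$, $S^*=n(P_n^*-P_n)B$, and
\[
R=C\eta(1+n\|P_nY-PY\|^2),\qquad R^*=C\eta(1+n\|P_n^*Y-P_nY\|^2).
\]
Here and below, $C$ does not depend on $\eta$.

Put $\e=n^{-1/2}$. Then $E[R^2\mathbf 1\{S=s\}]\le C\eta^2\e$ for every $s$. To see this, split the sample into halves and bound $R^2$ by a sum of two terms, each depending on one half and having mean $O(\eta^2)$. Given that half, $S=s$ has probability $O(\e)$. Summing Markov's inequality over $s$ gives, for any $x\in\mathbb Z+1/2$,
\[
\pr\big(\big||S|-x\big|\le2R\big)\le C\eta^2\e\sum_{s\in\mathbb Z}(|s|-x)^{-2}\le C\eta^2\e.
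\]
The same bound holds for $(S^*,R^*)$ under $\pr^*$ when $P_n$ is regular.

\medskip\noindent\emph{The rounding error.}
There are infinitely many odd $n$ for which $z_0\sqrt n\in[\ell+1/3,\ell+2/3]$ for some even integer $\ell$. Take such $n$ and put $x=\ell+1/2$. Since $S$ is odd and $S^*$ is even, Stirling's formula and the midpoint rule give the continuity corrections
\[
\pr(|S|\le x)=\Gamma(\ell\e)+o(\e),\qquad\pr^*(|S^*|\le x)=\Gamma((\ell+1)\e)+o(\e).
\]
The second is uniform over regular $P_n$, for which $\Var_{P_n}B=1+o(\e)$.

Let $\eta$ be small. By the regularity bounds in Step 1 of the proof of Theorem \ref{T1}, with probability $1-O(n^{-2})$,
\[
\pr^*(\sqrt n|T^*|\le x+R)\ge\Gamma(z_0+\e/3)-C\eta^2\e-o(\e)>1-\alpha.
\]
On this event $\sqrt n\,z^*\le x+R$. Therefore
\[
\pr(|T|\le z^*)\le\pr(|S|\le x+2R)+O(n^{-2})\le\Gamma(z_0-\e/3)+C\eta^2\e+o(\e),
\]
which is at most $1-\alpha-c\e$. \qed

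\section*{References}
\begin{description}
\setlength{\itemsep}{0em}
\item[] Andrews, D. W. K., 2002. Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. Econometrica 70, 119--162.
\item[] Barndorff-Nielsen, O. E., Hall, P., 1988. On the level-error after Bartlett adjustment of the likelihood ratio statistic. Biometrika 75, 374--378.
\item[] Beran, R., 1988. Prepivoting test statistics: a bootstrap view of asymptotic refinements. Journal of the American Statistical Association 83, 687--697.
\item[] Bhattacharya, R. N., Ghosh, J. K., 1978. On the validity of the formal Edgeworth expansion. The Annals of Statistics 6, 434--451.
\item[] Bhattacharya, R. N., Rao, R. R., 1976. Normal Approximation and Asymptotic Expansions. New York: Wiley.
\item[] Das, D., 2026. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.
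\item[] Esseen, C.-G., 1945. Fourier analysis of distribution functions. Acta Mathematica 77, 1--125.
\item[] Hall, A. R., Inoue, A., 2003. The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics 114, 361--394.
\item[] Hall, P., 1988. On symmetric bootstrap confidence intervals. Journal of the Royal Statistical Society, Series B 50, 35--45.
\item[] Hall, P., 1992. The Bootstrap and Edgeworth Expansion. New York: Springer.
\item[] Hall, P., Horowitz, J. L., 1996. Bootstrap critical values for tests based on generalized-method-of-moments estimators. Econometrica 64, 891--916.
\item[] Hwang, J., Kang, B., Lee, S., 2022. A doubly corrected robust variance estimator for linear GMM. Journal of Econometrics 229, 276--298. arXiv:1908.07821.
\item[] Imbens, G. W., 1997. One-step estimators for over-identified generalized method of moments models. The Review of Economic Studies 64, 359--383.
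\item[] Lee, S., 2014. Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. Journal of Econometrics 178, 398--413. Statements and numbering are quoted from arXiv:1806.01450.
\item[] Singh, K., 1981. On the asymptotic accuracy of Efron's bootstrap. The Annals of Statistics 9, 1187--1195.
\end{description}

\end{document}
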